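# The Limits of Gradient Ascent with a Variable Learning Rate in Two-Action Stochastic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Bowling and Veloso proved that a variable learning rate makes gradient ascent converge in matrix games with two players and two actions. We determine how many players and states such a result can accommodate. For every discount factor in (0,1), we construct a symmetric stochastic game with two players, two actions, two states and a unique stationary equilibrium. From a set of initial policies of positive volume, gradient ascent stays a fixed distance from this equilibrium under *every* choice of learning rates. The rates may be unbounded, differ between states, and be chosen by a planner who knows the game. The failure survives small changes to the game and small errors in the gradients. We also construct such a game with four players and one state. Both examples are minimal: in almost every three-player, two-action matrix game, a planner can obtain convergence from every starting point with rates of bounded ratio, although the bound must depend on the game. So with $n\ge2$ players, $m$ states and two actions, variable learning rates suffice in almost every game if and only if $nm\le3$.

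*Key words:* Multiagent learning, stochastic games, gradient ascent, variable learning rate

## 1 Introduction

Agents that climb their own payoff gradients can circle an equilibrium forever. Bowling and Veloso [1] found a remedy that leaves each agent's direction alone and changes only its speed. Their WoLF ("Win or Learn Fast") rule provably converges in two-player, two-action matrix games. Their experiments suggested that the idea extends to more states and more players. In their three-player experiment, it worked once the ratio of the fast rate to the slow rate was raised from 2 to 3.

A failure of WoLF in some larger game would say little about the idea itself. A larger ratio or a better test for "winning" might repair it. We therefore ask about all variable learning rates at once. Suppose that a planner knows the game and sets the rate of every player, in every state, at every moment. Can the planner bring the players to an equilibrium?

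For games with two actions, we settle this question for every number of states and every number of players from two upward. With one state and three players, the planner succeeds in almost every game. With two players and two states, or with four players and one state, there is an open set of games in which the planner fails from an open set of initial policies. The same holds for all larger sizes. The two-state example is our main contribution, since it shows that the theorem of [1] has no extension to general-sum stochastic games, whatever rule replaces WoLF.

Section 2 sets up the problem and reviews earlier work. Section 3 states the classification and proves it case by case. Section 4 discusses which algorithms the examples cover.

## 2 Stochastic Games and Variable Learning Rates

### 2.1 Framework

A game has $n$ players, $m$ states, two actions per player in each state, and a discount factor $\gamma\in(0,1)$. For fixed $n,m,\gamma$, we identify a game with its vector of rewards and transition probabilities. The words "open" and "almost every" refer to this parameter space.

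A joint stationary policy is a point $x\in[0,1]^{nm}$. For $k=(i,s)$, the coordinate $x_k$ is the probability that player $i$ takes the first action in state $s$. The *advantage* $g_k(x)$ is that player's discounted value for taking the first action in $s$, minus its value for taking the second, when all other choices follow $x$. It is jointly continuous in $x$ and the game.

Define
$$\operatorname{gap}(x)=\max_k\ \max\{(1-x_k)g_k(x),\ -x_kg_k(x)\}.$$
By the policy improvement theorem, some player can raise its value at some state by at least $\operatorname{gap}(x)$. An *equilibrium* is a joint stationary policy in which each player's policy is optimal from every state. Equivalently, the gap is zero:
$$g_k(x)>0\Rightarrow x_k=1,\qquad g_k(x)<0\Rightarrow x_k=0.\tag{1}$$
Every finite discounted stochastic game has an equilibrium [2].

Average player $i$'s value over the initial states. Its derivative in $x_{(i,s)}$ is $g_{(i,s)}(x)$ times the discounted number of visits to $s$, which lies between $1/m$ and $1/(1-\gamma)$. We absorb this factor into the learning rate. Gradient ascent with variable rates $\ell_k(t)\ge0$ is then
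$$\dot x_k=\ell_k(t)\,g_k(x),\tag{2}$$
with the right side replaced by zero when it points out of $[0,1]$. Solutions are absolutely continuous and satisfy (2) almost everywhere. They exist and are unique for piecewise constant rates, as for any Lipschitz field projected onto a convex polyhedron [3].

### 2.2 Properties

We use a demanding notion of success and a demanding notion of failure.

**Property 1 (Steerability).** A game is *steerable with ratio $\kappa$* if, from every initial policy, some choice of rates $\ell_k(t)\in[1,\kappa]$ makes (2) converge to an equilibrium. It is *steerable* if this holds for some finite $\kappa$.

To define failure, we allow many more trajectories than (2) does.

**Definition 1.** An *$\eta$-ascent* is either of the following.

- A continuous path $x(t)$ such that each $x_k$ is nondecreasing on every time interval where $g_k>\eta$, and nonincreasing on every interval where $g_k<-\eta$.
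- A sequence with $\|x^{t+1}-x^t\|_\infty\le\eta$, such that $x_k^{t+1}\ge x_k^t$ when $g_k(x^t)>\eta$, and $x_k^{t+1}\le x_k^t$ when $g_k(x^t)<-\eta$.

Every solution of (2) is an $\eta$-ascent, whatever its rates. This remains true if the advantages are computed with errors of at most $\eta$.

**Property 2 (Trapping).** A game *has a trap* if there are a compact set $K$ with nonempty interior and an $\eta>0$ such that $\operatorname{gap}\ge\eta$ on $K$, and every $\eta$-ascent that starts in $K$ stays in $K$.

A game with a trap is not steerable.

### 2.3 Previous Results

**Convergence.** Singh, Kearns and Mansour [4] analyzed constant rates in two-player, two-action matrix games. In our terms, Theorem 2 of [1] says that all these games are steerable with any ratio greater than 1. GIGA-WoLF [5] and policy prediction [6] also have convergence guarantees in this class. Separated time scales succeed in some larger games, including Jordan's three-player matching pennies [7, 8].

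Friedman and Mezzetti [9] studied whether unilateral improvements can lead to an equilibrium, and showed that they can in generic two-player quasi-concave games. We use such improvement paths in Section 3.4. There we also use the link between index $+1$ and local learnability, proposed by Hofbauer and proved by Du [10] for generic symmetric two-player games.

**Nonconvergence.** Hart and Mas-Colell [11] showed that no smooth uncoupled dynamic converges stably throughout a family of games. The closest result to ours is due to Hofbauer and Swinkels (see [12, Section 8.6]). They give a family of games in which every suitably regular payoff-improving dynamic fails in some member. In both results the game is chosen after the dynamic, so neither excludes rates tuned to the game.

The obstructions of Milionis et al. [13] and Soleymani et al. [14] concern dynamics that fix an entire set of exact or approximate equilibria and make that set a global attractor. They allow convergence to a single equilibrium. Indeed, every nondegenerate matrix game has a convergent dynamic if its direction is unrestricted [15]. For games with states, there are counterexamples to value iteration [16], and to policy gradient in linear-quadratic games [17].

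Our examples fix the game first. They then defeat all learning rates, with no assumption about smoothness, memory or information.

## 3 Theoretical Analysis

**Theorem 1.** *Fix $\gamma\in(0,1)$, $n\ge2$ and $m\ge1$, and consider two-action games with $n$ players and $m$ states.*

1. *If $nm\le3$, almost every game is steerable.*
2. *If $nm\ge4$, there is a nonempty open set of games that have traps.*

The case $(n,m)=(2,1)$ is in [1]. We first give a criterion for a trap, and then treat $(2,2)$, $(4,1)$ and $(3,1)$.

### 3.1 A Criterion for Traps

A cycle of pure best responses is not enough for a trap, because the planner can stop each player partway and spiral inward. To prevent this, we borrow the principle of the master–slave flip-flop from circuit design. There are two latches, and each can be released only while the other is firmly set.

Choose two disjoint pairs of coordinates, called *blocks*. Give each block finitely many *corner boxes*. A corner box is a product of two closed subintervals of $[0,1]$, each of positive length and containing exactly one of $0$ and $1$. A block is *settled* if it lies in one of its boxes. It is *firmly settled* if it lies in the interior of one, relative to $[0,1]^2$. Let $K$ be the set of policies with at least one settled block.

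**Lemma 1.** *Suppose that the following hold.*

*(a) Whenever one block lies in one of its boxes and the other block is not firmly settled, both advantages of the first block are nonzero and point toward the corner of $[0,1]^2$ in that box.*

*(b) At every point of $K$, one of the four block coordinates violates (1).*

*Then $K$ is a trap for this game and for all sufficiently close games.*

**Proof.** For a box $C$, let $E_C$ be the set of policies where the block of $C$ lies in $C$ and the other block is not firmly settled. The sets $K$ and $E_C$ are compact. We can therefore choose $\eta>0$ with two properties. First, $\operatorname{gap}\ge2\eta$ on $K$. Second, within sup-distance $\eta$ of each $E_C$, the two advantages in (a) point toward the corner and exceed $2\eta$ in magnitude. In all sufficiently close games, both statements hold with $\eta$ in place of $2\eta$.

Consider a discrete $\eta$-ascent with one block in $C$ at time $t$. If the other block is settled at time $t+1$, then $x^{t+1}\in K$. If it is not, then $x^t$ is within $\eta$ of $E_C$. The first block then moves weakly toward its corner and stays in $C$.

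If a continuous $\eta$-ascent leaves $K$, there is a time $t_0$ with $x(t_0)\in K$ and $x(t)\notin K$ on some interval $(t_0,t_1]$. Neither block is firmly settled at $t_0$, so $x(t_0)$ lies in some $E_C$. For a short time afterward, the block of $C$ can move only toward its corner. It stays in $C$, a contradiction. □

### 3.2 Two Players and Two States

**Theorem 2.** *For every $\gamma\in(0,1)$, there is a symmetric two-player, two-action, two-state game with a unique equilibrium such that it and all sufficiently close games have a common trap.*

Choose $h\in(0,1]$ with $h<\gamma/(1-\gamma)$, and set
$$\varepsilon=\frac{h^2}{100},\qquad p=\frac{\gamma-h(1-\gamma)}{\gamma(1+2h)}\in(0,1).$$
The states are $A$ and $B$, and the actions are *Dare* and *Yield*. If both players dare, the state switches. Otherwise it switches with probability $p$. Table 1 gives the rewards. For a concrete instance, take $\gamma=4/5$ and $h=1$, so that $p=1/4$.

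| Own action, opponent's action | State $A$ | State $B$ |
|---|---|---|
| Dare, Dare | $h\varepsilon$ | $-h(1+h-\varepsilon)$ |
| Dare, Yield | $1+h$ | $-2+h$ |
| Yield, Dare | $0$ | $0$ |
| Yield, Yield | $1$ | $-2$ |

*Table 1. Rewards to either player.*

Fix a player. Let $a,b$ be its probabilities of daring in $A,B$, and let $a',b'$ be the opponent's. Write $g_A,g_B$ for its advantages of daring.

**Lemma 2.** *The advantages $g_A$ and $g_B$ are positive multiples of*
$$G_A=(1-a')(1-a'+hbb')-a'P+\varepsilon a'(1+2hbb'),$$
$$G_B=(1-b')(1+2b'+haa')-b'W+\varepsilon b'(1+2haa'),$$
*where*
$$P=h(1+h)bb'+(1-b')(2-hb),\qquad W=h(1-a)+a'+h(2+h)aa'.$$

**Proof.** Put $\Delta_A=1-a'+\varepsilon a'$ and $\Delta_B=1-b'-(1+h-\varepsilon)b'$. The player's expected immediate rewards are
$$r_A=1-a'+ha\Delta_A,\qquad r_B=-2(1-b')+hb\Delta_B.$$
The switching probabilities are $p_A=p+(1-p)aa'$ and $p_B=p+(1-p)bb'$. Subtracting the Bellman equations for the values $V_A,V_B$ gives
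$$(1-\gamma+\gamma p_A+\gamma p_B)(V_B-V_A)=r_B-r_A.$$
Our choice of $p$ makes $\gamma(1-p)=h(1-\gamma+2\gamma p)$. With $Z=1+haa'+hbb'$, it follows that $\gamma(1-p)(V_B-V_A)=h(r_B-r_A)/Z$.

Daring in $A$ adds $h\Delta_A$ to the reward and $(1-p)a'$ to the switching probability, and similarly in $B$. Hence
$$\tfrac Zh\,g_A=Z\Delta_A+a'(r_B-r_A)=\Delta_A(1+hbb')+a'(r_B-1+a'),$$
$$\tfrac Zh\,g_B=Z\Delta_B+b'(r_A-r_B)=\Delta_B(1+haa')+b'(r_A+2-2b').$$
Substituting $r_B=-P+\varepsilon hbb'$ and $r_A=(1-a')(1+ha)+\varepsilon haa'$ gives $G_A$ and $G_B$. □

Say that the player

- *holds $A$* if $a\ge1-h/5$ and $a'\le1/5$;
- *holds $B$* if $b\ge1-h^2/20$ and $b'\le1/20$.

It holds a state *firmly* if both inequalities are strict. The two players' probabilities in one state form a block, with one corner box for each possible holder. So $K$ is the set of policies in which somebody holds some state.

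**Lemma 3.** *For either player:*

1. *If $a'\le1/5$, then $g_A>0$.*
2. *If $b'\le1/20$, then $g_B>0$.*
3. *If $a'\ge1-h/5$ and the opponent does not firmly hold $B$, then $g_A<0$.*
4. *If $b'\ge1-h^2/20$ and the player does not firmly hold $A$, then $g_B<0$.*
5. *If $(b,b')=(0,1)$, then $g_A>0$.*
6. *If $(a,a')=(1,0)$, then $g_B>0$.*

**Proof.** The functions $P$ and $W$ are affine in each variable, so their extremes on a rectangle occur at corners. This gives $0\le P\le2$ and $0\le W\le4$. Thus $G_A\ge16/25-2/5>0$ in part 1, and $G_B\ge19/20-4/20>0$ in part 2.

In part 3, either $b\ge1/20$ or $b'\le1-h^2/20$. Checking the corners of these two rectangles gives $P\ge h^2/10$. Also $hbb'\le P/(1+h)$, so $(1-a')hbb'\le P/10$. Therefore
$$G_A\le\frac{h^2}{25}+\frac P{10}-\frac45P+\frac{h^2}{100}(1+2P)\le0.05h^2-0.68P<0.$$

In part 4, either $a\le1-h/5$ or $a'\ge1/5$, so $W\ge h^2/5$. Also $W\ge(1+h)^2aa'\ge4haa'$. Therefore
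$$G_B\le\frac{h^2}{20}\Big(3+\frac W4\Big)-\frac{19}{20}W+\frac{h^2}{100}\Big(1+\frac W2\Big)\le0.16h^2-0.93W<0.$$

In part 5, $G_A=(1-a')^2+\varepsilon a'>0$. In part 6, $G_B=(1-b')(1+2b')+\varepsilon b'>0$. □

Parts 1–4 give condition (a) of Lemma 1. Parts 5 and 6 keep the game moving: a player who has lost both states contests $A$, and after winning $A$ it contests $B$. The roles are then reversed.

**Lemma 4.** *The game has exactly one equilibrium, and it lies outside $K$.*

**Proof.** Fix an equilibrium, with daring probabilities $a_i,b_i$ for player $i$. We combine (1) with the parts of Lemma 3.

Suppose that player 1 holds $B$ and player 2 does not hold $A$. Parts 2, 4, 5 and 3 give, in turn, $b_1=1$, $b_2=0$, $a_2=1$ and $a_1=0$. So player 2 holds $A$, a contradiction.

Suppose that player 2 holds $A$ but not $B$. Parts 1, 3, 6 and 4 give, in turn, $a_2=1$, $a_1=0$, $b_2=1$ and $b_1=0$. So player 2 holds $B$, a contradiction.

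Thus, if player 1 holds $B$, then player 2 holds $A$ and hence also $B$, which is impossible. By symmetry nobody holds $B$. The previous paragraph then shows that nobody holds $A$. So the equilibrium lies outside $K$.

If any of its coordinates were $0$ or $1$, parts 1–4 would force the other player to the opposite action in that state, and the state would be held. So all coordinates are interior and all advantages vanish. Every policy of a given player then has the same value function against the opponent's policy $(a',b')$. In particular, that player's advantages also vanish at $a=b=0$. By Lemma 2,
$$b'=1-\frac\varepsilon2-\frac{(1-a')^2}{2a'},\qquad a'=\frac1{b'}+1-2b'-h+\varepsilon.$$
On $(0,1)^2$ the first curve is strictly increasing and the second is strictly decreasing, so they meet at most once. This determines both players' policies. Existence follows from [2]. □

Lemmas 1, 3 and 4 prove Theorem 2.

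### 3.3 Four Players and One State

**Theorem 3.** *For every $v<1$, there is a four-player, two-action matrix game with a unique equilibrium such that it and all sufficiently close games have a common trap. The trap has volume greater than $v$ and contains the uniform policy.*

**Proof.** The actions are *Heads* and *Tails*, and the blocks are players $\{1,2\}$ and $\{3,4\}$. The nonzero payoffs are as follows.

- Player 2 receives 1 for matching player 1. Player 4 receives 1 for matching player 3.
- If players 3 and 4 disagree, player 1 receives 8 for matching player 2. If they agree, player 1 receives 1 for differing from them.
- If players 1 and 2 disagree, player 3 receives 8 for matching player 4. If they agree, player 3 receives 1 for matching them.

Put $y_i=2x_i-1$, and let $c_{ij}=(1-y_iy_j)/2$ be the probability that $i$ and $j$ disagree. Then
$$g_1=8c_{34}y_2-\frac{y_3+y_4}2,\quad g_2=y_1,\quad g_3=8c_{12}y_4+\frac{y_1+y_2}2,\quad g_4=y_3.$$
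The map $(y_1,y_2,y_3,y_4)\mapsto(y_3,y_4,-y_1,-y_2)$ is a symmetry of this field.

Give each block the boxes $[0,1/4]^2$ and $[3/4,1]^2$. If $\{3,4\}$ is not firmly settled, then one of $x_3,x_4$ lies in $[1/4,3/4]$, or they lie on opposite sides of that interval. In both cases $c_{34}\ge1/4$. We always have $|y_3+y_4|/2\le1-c_{34}$. So if also $y_1,y_2\ge1/2$, then $g_2\ge1/2$ and $g_1\ge5c_{34}-1\ge1/4$. By symmetry, condition (a) of Lemma 1 holds.

Suppose that an equilibrium has $y_2=1$, so that $y_1\ge0$. There are three cases.

- If $y_3>0$, then $y_4=1$ and $g_3>0$, so $y_3=1$. Then $g_1=-1$, which contradicts $y_1\ge0$.
- If $y_3=0$, then $g_1\ge7/2$.
- If $y_3<0$, then $y_4=-1$ and $g_1>0$.

In the last two cases $y_1=1$, so $g_3=1$, which contradicts $y_3\le0$. By symmetry, players 2 and 4 mix in every equilibrium. Hence $y_1=y_3=0$, and $g_1=g_3=0$ reads $8y_2-y_4=8y_4+y_2=0$. The only equilibrium is $y=0$, and condition (b) holds.

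To enlarge the trap, multiply each player's payoffs by $\omega^N$, where $\omega>0$ and $N$ is the number of other players choosing Tails. The new advantages are positive multiples of $g_i(\phi(x_1),\dots,\phi(x_4))$, where
$$\phi(t)=\frac{t}{t+\omega(1-t)}.$$
This is an increasing homeomorphism of $[0,1]$. So the equilibrium remains unique, and Lemma 1 applies to the preimages of the boxes. The new trap contains all policies with $x_1,x_2\ge3\omega$. Now take $\omega$ small. □

### 3.4 Three Players and One State

**Theorem 4.** *Almost every three-player, two-action matrix game is steerable. For every finite $\kappa$, however, there is a steerable game of this size that is not steerable with ratio $\kappa$.*

We first specify the generic games. We then steer from a distant point to a neighborhood of a suitable equilibrium, and from there to the equilibrium itself.

#### 3.4.1 Generic Games

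Here $g_i$ is independent of $x_i$ and affine in each of the other coordinates. Let $M_i$ be the $2\times2$ matrix of its values at the other players' pure profiles, and put $J_{ij}=\partial g_i/\partial x_j$. We assume:

- **(G1)** Each $M_i$ is nonsingular and has no zero entry.
- **(G2)** At every equilibrium, each player who uses a pure action has a nonzero advantage.
- **(G3)** At every interior equilibrium, $\mu=-J_{12}J_{23}J_{31}/(J_{13}J_{32}J_{21})$ satisfies $|\mu|\ne1$.

By (G1), $g_j$ does not vanish identically on any line parallel to an axis $i\ne j$. In particular, $J_{ji}\ne0$ wherever $g_j=0$, so $\mu$ is defined and nonzero.

At an equilibrium, let $S$ be the set of players who mix, and let $J_S$ be the corresponding principal submatrix of $J$. Call the equilibrium *positive* if $S$ is empty or $\det(-J_S)>0$. This is the usual condition of index $+1$.

**Lemma 5.** *Almost every game satisfies (G1)–(G3). Such a game has finitely many equilibria, and at least one is positive.*

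**Proof.** Condition (G1) holds almost everywhere and excludes $|S|=1$. If $S=\{1,2\}$, then for each $x_3\in\{0,1\}$ the matrices $M_1,M_2$ determine $x_1,x_2$. The equation $g_3=0$ is then a nontrivial linear condition on $M_3$. The other pairs are alike, so (G2) holds almost everywhere.

The equations $g_2=0$, $g_3=0$ and $g_1=0$ define fractional linear maps
$$x_1=\theta_1(x_3),\qquad x_2=\theta_2(x_1),\qquad x_3=\theta_3(x_2).$$
Their matrices vary freely and independently with $M_2,M_3,M_1$. An interior equilibrium gives a fixed point of $\theta=\theta_3\circ\theta_2\circ\theta_1$ with derivative $\mu$. This derivative is the ratio of the eigenvalues of the matrix $T$ of $\theta$. It equals $\pm1$ only if $\operatorname{tr}T=0$ or $(\operatorname{tr}T)^2=4\det T$. These are nontrivial polynomial conditions, so (G3) holds almost everywhere. Under (G3) there are at most two interior equilibria, and so finitely many equilibria in all.

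Let $\Pi$ be projection onto the cube. The equilibria are the zeros of $F(x)=x-\Pi(x+g(x))$ on $\mathbb R^3$. Since $F$ differs from the identity by a bounded map, its degree on a large ball is 1. By (G2), $F$ is smooth near each equilibrium, with Jacobian determinant $\det(-J_S)$. This is nonzero by (G1) and (G3), so it is positive at some equilibrium. □

#### 3.4.2 Far from an Equilibrium

A *move* changes one coordinate $x_i$ with $g_i(x)\ne0$ by any feasible amount in the direction of $g_i$. Let $R(x)$ be the closure of the set reachable from $x$ by finitely many moves. We use these notions in the cube, and also for the linear field $g(z)=J_Sz$ on $\mathbb R^S$. In the cube, a "line" means the part of a line inside the cube.

**Lemma 6.** *In either setting:*

1. *$R(x)$ is closed under moves.*
2. *If $R(x)$ contains a segment along which $g_j$ changes sign at a point $q$, it contains the line through $q$ parallel to axis $j$.*
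3. *If $R(x)$ meets an open set $U$, some schedule of finite positive duration, with finitely many constant pieces and strictly positive rates, carries a neighborhood of $x$ into $U$.*

**Proof.** A nonzero advantage keeps its sign at nearby points, which gives part 1. For part 2, player $j$ can move arbitrarily far up from points on one side of $q$, and arbitrarily far down from points on the other side. Now take the closure.

For part 3, some finite sequence of moves reaches $U$. Since $g_i$ is independent of $x_i$, each move can be carried out in finite time with rate 1 for the mover and rate 0 for the others. Let $x(t)$ be this solution. Let $\tilde x(t)$ be a solution from a nearby point, with the zero rates replaced by $\rho\in(0,1)$. Stopping a coordinate at the boundary cannot increase the derivative of its distance from another point of $[0,1]$. So, for constants $L$ and $C$,
$$\tfrac12\tfrac{d}{dt}|x-\tilde x|^2\le L|x-\tilde x|^2+C\rho|x-\tilde x|.$$
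By Gronwall's inequality, $\tilde x$ ends in $U$ when $\rho$ and the initial distance are small. If no move was needed, use unit rates for a short time. □

**Lemma 7.** *Under (G1)–(G3), if $x$ is not an equilibrium, then $R(x)$ contains a positive equilibrium.*

**Proof.** Some player $i$ can move along a segment. Call the others $j$ and $k$. By (G1), we can stop at a point where $g_j\ne0$, and where $g_k\ne0$ for both pure actions of $j$. Now move $j$, then $k$, then $i$ to their preferred pure actions. This reaches a vertex.

Orient each edge of the cube in the direction preferred by the player who moves along it. If a vertex with no outgoing edge is reachable, it is a positive equilibrium. Otherwise, take a shortest reachable directed cycle. It has no chord, since a chord of either orientation would give a shorter one. A chordless cycle of the cube bounds a face, or is a hexagon that omits two antipodal vertices.

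*The cycle bounds a face.* Say that the face is $x_3=0$. For all but one value of $x_1$, player 2 can cross the face from one of its sides. So $R(x)$ contains the face. Let $x^*$ be a positive equilibrium. If $x_3^*=0$, we are done. Otherwise $g_3(x_1^*,x_2^*)\ge0$. If this is strict, one move from the face reaches $x^*$. If it is an equality, (G1) shows that one of $x_1^*,x_2^*$ is interior and that $g_3$ changes sign along that coordinate. Lemma 6(2) then gives $x^*\in R(x)$.

*The cycle is a hexagon.* Relabel so that its vertices $v_0,\dots,v_5$ are
$$000\to100\to110\to111\to011\to001\to000.$$
An omitted vertex $u$ is adjacent to three alternate vertices of the hexagon. If $u$ had both incoming and outgoing edges, then $v_{r+2}\to u\to v_r$ for some $r$, giving a shorter cycle. If all its edges were incoming, it would be a reachable pure equilibrium. So all edges at both omitted vertices are outgoing.

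This determines every edge. We find that $g_2$ is negative at $x_1=0$ and positive at $x_1=1$. Likewise $g_3$ is negative at $x_2=0$ and positive at $x_2=1$, while $g_1$ is positive at $x_3=0$ and negative at $x_3=1$. In an equilibrium, one pure player would force all three to be pure, and no vertex is an equilibrium. So every equilibrium is interior.

These signs also show that each $\theta_i$ maps $[0,1]$ into $(0,1)$ and is represented by a positive matrix in the homogeneous coordinates $(1-t,t)$. By the Perron–Frobenius theorem, the iterates of $\theta$ converge to its only fixed point in $[0,1]$. The equilibrium is therefore unique, and positive by Lemma 5.

Suppose that $R(x)$ contains a line parallel to axis 1 at height $x_3=t$. Three applications of Lemma 6(2) give lines parallel to axes 2, 3 and 1. The last of these passes through $(\theta_1(t),\theta_2(\theta_1(t)),\theta(t))$. Start from the edge $000\to100$ and repeat. The resulting points of $R(x)$ converge to the equilibrium. □

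#### 3.4.3 Near an Equilibrium

**Lemma 8.** *Assume (G1)–(G3). Each positive equilibrium has a neighborhood from which rates in a fixed finite set of positive numbers give convergence to it. Each other equilibrium has a neighborhood such that any unit-rate trajectory that stays in it converges to that equilibrium.*

**Proof.** Start at a small distance $r$ from an equilibrium $x^*$ and use unit rates. By (G2), the players outside $S$ reach their pure actions in time $O(r)$, while the others move by $O(r)$. They keep these actions as long as the policy stays near $x^*$. If $S$ is empty, we are done. Otherwise $z=(x-x^*)_S$ then satisfies
$$\dot z=\operatorname{diag}(\ell)\,\big(J_Sz+O(|z|^2)\big).\tag{3}$$

Suppose that $x^*$ is not positive. If $|S|=2$, the eigenvalues of $J_S$ are real and nonzero. If $|S|=3$, then $J_S$ is nonsingular with zero trace, so it has no eigenvalue on the imaginary axis. In both cases the stable manifold theorem gives the claim.

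Suppose that $x^*$ is positive. We first show that $0\in R(z)$ for the linear field and every $z\ne0$. Some advantage is nonzero. Since all off-diagonal entries of $J_S$ are nonzero, a short move makes every advantage nonzero. Let $s_i$ be their signs. If $s_jJ_{ji}s_i>0$ for all $i\ne j$, expanding the determinant gives $\det(-J_S)<0$, which is false. So some player's move drives another player's advantage $g_j$ through zero. By Lemma 6(2), $R(z)$ contains a *$j$-line*, meaning a line parallel to axis $j$ on which $g_j=0$.

If $|S|=2$, this line passes through the origin. If $|S|=3$, each $i$-line meets exactly one $j$-line for each $j\ne i$. By Lemma 6(2), $R(z)$ contains the second whenever it contains the first. Passing through lines of types $1,2,3,1$ multiplies the constant coordinates $(z_2,z_3)$ of a 1-line by $\mu$. The reverse order multiplies them by $1/\mu$. By (G3), one of the two orders contracts, so $0\in R(z)$.

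By Lemma 6(3) and compactness, there are finitely many positive schedules such that the linear flow under one of them carries any given unit vector to length less than $1/2$. The linear flow commutes with scaling, and over one such schedule (3) differs from it by $O(|z|^2)$. So for small $z$, one of the schedules ends at length at most $3|z|/4$ and stays within $O(|z|)$ throughout. Repeating this gives convergence. □

We can now prove the first statement of Theorem 4. Take open neighborhoods as in Lemma 8, with disjoint closures. The rest of the cube is a compact set $X_0$ that contains no equilibrium. By Lemmas 7 and 6(3), finitely many positive schedules suffice to carry each point of $X_0$ into the neighborhood of a positive equilibrium. In the neighborhood of any other equilibrium, use unit rates. The trajectory then converges or reaches $X_0$. Only finitely many positive rates occur, so after rescaling time they lie in some interval $[1,\kappa]$.

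#### 3.4.4 The Ratio Is Unbounded

For the second statement of Theorem 4, we use the idea of Hofbauer and Swinkels [12] and perturb a potential game that has a circle of maxima.

**Lemma 9.** *Let $0<\delta\le1/16$ and $y_i=2x_i-1$. With indices modulo 3, the game with advantages*
$$g_i=-(1+\delta)y_{i+1}-(1-\delta)y_{i-1}$$
*satisfies (G1)–(G3), but is not steerable with any ratio $\kappa\le1/(64\delta^2)$.*

**Proof.** If player $i+1$ is pure, player $i$ strictly prefers the opposite action. This cannot hold all the way around a cycle of length three, so every equilibrium is interior. The equations $g=0$ then give $y=0$. Conditions (G1)–(G3) follow directly from the formula.

Let $\Phi=-(y_1y_2+y_2y_3+y_3y_1)$ and $f_i=\partial\Phi/\partial y_i$. Since $|g_i-f_i|\le2\delta$, we always have $f_ig_i\ge-\delta^2$. When $|f_i|>1/4$, we have $f_ig_i\ge1/32$.

We claim that if $1/4<\Phi<1/2$, some player has $|y_i|<1$ and $|f_i|>1/4$. By the symmetries of $\Phi$, we may assume that $y_1,y_2\ge0>y_3$. Then $|f_3|=y_1+y_2\ge\Phi>1/4$, which suffices unless $y_3=-1$. In that case $\Phi=1-(1-y_1)(1-y_2)$. So $y_1,y_2<1/2$ and $f_1=1-y_2>1/2$, which proves the claim.

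This player is not stopped by the boundary. So whenever $1/4<\Phi<1/2$,
$$\dot\Phi\ge2\left(\tfrac1{32}-2\kappa\delta^2\right)\ge0.$$
A trajectory that starts with $\Phi\ge1/2$ therefore keeps $\Phi\ge1/2$, while $\Phi=0$ at the equilibrium. □

### 3.5 Combining the Cases

Theorem 4 and Theorem 2 of [1] give the first part of Theorem 1. For the second part, start from our Theorem 2 if $m\ge2$, and from Theorem 3 if $m=1$. Add players whose actions affect nothing, and states that cannot be entered from the original ones. The four block advantages are unchanged. So Lemma 1 applies, and it gives a trap for all nearby games of the larger size. This proves Theorem 1. □

## 4 Discussion

### 4.1 Algorithms Covered

The traps use only the signs of the advantages. In continuous time or with small enough steps, they therefore confine projected, softmax and natural policy gradient with tabular policies. They also confine actor–critic methods for as long as the estimated advantages stay within $\eta$ of the true ones. Separating the time scales of players or states does not help.

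In a matrix game, WoLF policy hill-climbing [1] is an $\eta$-ascent for as long as its steps and its errors in the difference of action values are at most $\eta$. Theorem 3 then applies to it, for every ratio and every definition of winning. With several states, that algorithm estimates *optimal* action values rather than those of its current policy, so Theorem 2 does not cover it. Neither example covers noise or simultaneous steps large enough to jump out of the trap.

### 4.2 Requirements

The schedules in Theorem 4 use all three payoff matrices and a common plan. They show that the counterexamples are as small as an open set of counterexamples can be. They do not show that WoLF itself converges with three players, and we make no claim about the null set of games that violate (G1)–(G3).

## 5 Conclusion

In two-action games, the power of a variable learning rate falls into three cases. With two players and one state, any ratio above 1 suffices. With three players and one state, a finite ratio suffices in almost every game, but no single ratio serves them all. At every larger size, an open set of games has initial policies from which no learning rates approach an equilibrium.

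To converge from every starting point in general-sum stochastic games, a small-step learner must therefore sometimes move against its current advantage in some state. Two questions remain. One is whether a two-player game can trap learners that follow optimal action values. The other is whether a rule that uses only each player's own payoffs can match the planner in three-player games.

## References

[1] M. Bowling, M. Veloso, Multiagent learning using a variable learning rate, Artificial Intelligence 136 (2002) 215–250.

[2] A. M. Fink, Equilibrium in a stochastic n-person game, Journal of Science of the Hiroshima University, Series A-I 28 (1964) 89–93.

[3] P. Dupuis, A. Nagurney, Dynamical systems and variational inequalities, Annals of Operations Research 44 (1993).

[4] S. Singh, M. Kearns, Y. Mansour, Nash convergence of gradient dynamics in general-sum games, in: UAI, 2000, pp. 541–548.

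[5] M. Bowling, Convergence and no-regret in multiagent learning, in: NIPS, 2004.

[6] C. Zhang, V. Lesser, Multi-agent learning with policy prediction, in: AAAI, 2010.

[7] J. S. Jordan, Three problems in learning mixed-strategy Nash equilibria, Games and Economic Behavior 5 (1993) 368–386.

[8] D. S. Leslie, E. J. Collins, Convergent multiple-timescales reinforcement learning algorithms in normal form games, Annals of Applied Probability 13 (2003) 1231–1251.

[9] J. W. Friedman, C. Mezzetti, Learning in games by random sampling, Journal of Economic Theory 98 (2001) 55–84.

[10] S. Du, A note on learnable Nash equilibrium, arXiv:2606.22701 (2026).

[11] S. Hart, A. Mas-Colell, Uncoupled dynamics do not lead to Nash equilibrium, American Economic Review 93 (2003) 1830–1836.

[12] J. Hofbauer, K. Sigmund, Evolutionary Games and Population Dynamics, Cambridge University Press, 1998.

[13] J. Milionis, C. Papadimitriou, G. Piliouras, K. Spendlove, An impossibility theorem in game dynamics, PNAS 120 (2023).

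[14] A. Soleymani, G. Farina, P. Jaillet, G. Piliouras, Homological barriers to stable learning of first-order Nash equilibria, arXiv:2611.11693 (2026).

[15] O. Biggar, C. Papadimitriou, G. Piliouras, On the complexity of learning Nash equilibria, arXiv:2602.16016 (2026).

[16] M. Zinkevich, A. Greenwald, M. L. Littman, Cyclic equilibria in Markov games, in: NIPS, 2005.

[17] E. Mazumdar, L. J. Ratliff, M. I. Jordan, S. S. Sastry, Policy-gradient algorithms have no guarantees of convergence in linear quadratic games, arXiv:1907.03712 (2019).
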